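\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}

\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\prob}{\mathrm{pr}}
\newcommand{\Var}{\mathrm{var}}
\newcommand{\Cov}{\mathrm{cov}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\HT}{\mathrm{HT}}
\newcommand{\haj}{\mathrm{Haj}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\tset}{\mathcal{W}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\yzw}{\bar Y(z;\bm w)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Central Limit Theorem\\ for Incomplete Block Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incomplete block designs let researchers compare more treatments than any one block can hold.
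Design-based inference for them rests on a central limit theorem of Koo and Pashley for the Horvitz-Thompson and H\'ajek estimators, whose proof invokes a separate limit theorem for each stage of randomization.
We give a short proof that handles both stages at once and invokes no other central limit theorem.
It consists of a telescoping sum, the variance of a sample mean, and Taylor's formula.
The Horvitz-Thompson result is obtained under the original assumptions, one of which turns out to be redundant.
The H\'ajek result is false as originally stated, because a condition on the block weights is missing.
We prove it under a condition that we show to be necessary and sufficient.
\end{abstract}

\section{Introduction}

Experiments with many treatment arms are often run in schools, villages, or hospitals that are too small to host every arm.
An incomplete block design (IBD) \citep{yates} deals with this by randomizing twice: subsets of treatments are allotted to blocks, and each block then divides its units among the treatments it has received.
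\citet{koo} develop design-based inference for IBDs.
Their main result, Theorem~4.1 of the revised version of their paper, states that the Horvitz-Thompson (HT) and H\'ajek estimators are asymptotically normal as the number of blocks grows.

Their proof, to our knowledge the only one written for IBDs, follows the analysis of split-plot designs by \citet{zhao}.
The estimator is split into two parts, one for each stage.
The first part is handled by the finite-population central limit theorem of \citet{li}, which in turn rests on the limit theory of permutation statistics.
The conditional variance of the second part is shown to concentrate, and the parts are joined by a martingale central limit theorem of \citet{ohlsson}.

Related designs suggest two other routes.
One is to couple the design with an independent assignment, bound the mean squared difference, and apply the central limit theorem for independent arrays.
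\citet{hajek} introduced this method, \citet{chauvet} extends it to multistage sampling, and \citet{liu} use a similar reduction for blocked experiments with many arms.
The other is to apply a version of the combinatorial central limit theorem of \citet{hoeffding} that allows random entries.
This moves the difficulty into the cited theorem, which \citet{chen} prove by Stein's method.
See \citet{vonbahr} and \citet{roos22} for treatments of the combinatorial theorem by characteristic functions.

This paper gives a direct argument that needs no splitting of the estimator, no coupling, and no earlier central limit theorem.
The characteristic function of the estimator is the expected product along a random diagonal of a square matrix.
We reveal both the rows and the columns in random order, so that each factor has, as its conditional mean, the average of a random submatrix.
The variance formula for a sample mean then shows that every factor can be replaced by the average of the whole matrix.

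The ingredients are classical.
Centering by rows and columns is due to \citet{hoeffding}.
Replacing one term at a time goes back to \citet{lindeberg}, and the successive conditioning used by \citet{rosen} for dependent sums is close in spirit to our argument.
\citet{roos16} telescopes the same expected product, a normalized permanent, in order to compare it with the product of the column means.
The variance of a submatrix average is familiar from \citet{cornfield}.
We have not seen these combined as they are here, and we claim only the proof as new: Lemma~\ref{lem:main}, as a statement, is a form of the combinatorial central limit theorem.

We also correct the statement for the H\'ajek estimator.
Section~\ref{subsec:weights} gives a population that meets all the assumptions of \citet{koo} but for which this estimator is not asymptotically normal.
We identify the missing condition exactly, so their theorem is proved here in every case in which its conclusion is true.

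\section{Setup and design}

\subsection{Potential outcomes and estimands}

We keep the setting of \citet{koo}.
There are $N$ units in $K$ blocks; $b_i$ is the block of unit $i$ and $n_k$ is the size of block $k$.
Unit $i$ has a nonrandom potential outcome $Y_i(z)$ for each treatment $z\in\{1,\dots,T\}$.
Given weights with $\sum_k w_k=1$, put
\[
\bar Y_k(z)=\frac1{n_k}\sum_{i:b_i=k}Y_i(z),\qquad \yzw=\sum_{k=1}^K w_k\bar Y_k(z).
\]
The estimands are the vector $\bar{\bm Y}_{\bm w}=(\yzw)_{z=1}^T$ and its contrasts $\tau_{\bm w}(\bm g)=\bm g\tr\bar{\bm Y}_{\bm w}$.

\subsection{Incomplete block designs}

Let $\tset$ be a collection of subsets of $\{1,\dots,T\}$, each of size $t$, where $2\le t<T$ and $t$ divides every $n_k$.
Fix positive integers $r_\omega$, $\omega\in\tset$, that sum to $K$.
The first stage gives block $k$ a subset $\R_k\in\tset$, uniformly over all allocations that use each $\omega$ exactly $r_\omega$ times.
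The second stage splits the units of block $k$ uniformly at random into $t$ equal groups, one for each treatment in $\R_k$.
Given the first stage, these splits are independent across blocks.

Write $p_z=\prob(z\in\R_k)>0$ and $q_{z,z'}=\prob(z,z'\in\R_k)$, so that $q_{z,z}=p_z$.
The blocks that receive $z$ form a simple random sample of size $L_z=Kp_z$.

\section{Estimation in IBD}

Let $\widehat Y_k(z)$ be the mean outcome of the units in block $k$ that receive $z$, or zero if $z\notin\R_k$.
The two estimators are
\[
\widehat Y_{\HT}(z)=\frac1{p_z}\sum_{k=1}^K w_k\I[z\in\R_k]\widehat Y_k(z),\qquad
\widehat Y_{\haj}(z)=\frac{\sum_k w_k\I[z\in\R_k]\widehat Y_k(z)}{\sum_k w_k\I[z\in\R_k]},
\]
the second being defined arbitrarily if its denominator vanishes.
For $*=\HT$ or $\haj$, put $\widehat{\bm Y}_*=(\widehat Y_*(z))_{z=1}^T$ and $\widehat\tau_*(\bm g)=\bm g\tr\widehat{\bm Y}_*$.

To treat the estimators together, set $c_k=1$ if $*=\HT$ and $c_k=Kw_k$ if $*=\haj$, and define
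\[
a_k(z)=Kw_k\bar Y_k(z)-c_k\yzw .
\]
In both cases $\sum_k c_k=K$ and $\sum_k a_k(z)=0$.
The between-block and within-block covariances are
\begin{align*}
S_*(z,z')&=\frac1{K-1}\sum_{k=1}^K a_k(z)a_k(z'),\\
S_k(z,z')&=\frac1{n_k-1}\sum_{i:b_i=k}\{Y_i(z)-\bar Y_k(z)\}\{Y_i(z')-\bar Y_k(z')\},
\end{align*}
and they determine two $T\times T$ matrices:
\begin{align*}
\bm B_*(z,z')&=\Big(\frac{q_{z,z'}}{p_zp_{z'}}-1\Big)S_*(z,z'),\\
\bm W(z,z')&=\frac{q_{z,z'}}{p_zp_{z'}}\,\big(t\,\I[z=z']-1\big)\,\frac1K\sum_{k=1}^K\frac{(Kw_k)^2S_k(z,z')}{n_k}.
\end{align*}
These are the matrices of \citet{koo}, who write each covariance $S(z,z')$ in the polarized form $\{S^2(z)+S^2(z')-S^2(\tau(z,z'))\}/2$.

\section{Inference in IBD}

\subsection{Asymptotic normality of the Horvitz-Thompson and H\'ajek estimators}

The population, the weights, and the design may all change with $K$.
The following is Assumption~1 of \citet{koo}, with parts (iv) and (v) written equivalently in terms of covariances.

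\begin{assumption}\label{as:main}
As $K\to\infty$, for all treatments $z$ and $z'$:
\begin{enumerate}[label=\upshape(\roman*),itemsep=0pt]
\item $T$ and $|\tset|$ are fixed;
\item $K\sum_k w_k^2$ has a finite limit;
\item $p_z$ has a limit in $(0,1)$ and $q_{z,z'}$ has a limit in $[0,1)$;
\item $\yzw$, $S_{\HT}(z,z')$, and $S_{\haj}(z,z')$ have finite limits;
\item $K^{-1}\sum_k n_k^{-1}(Kw_k)^2S_k(z,z')$ has a finite limit;
\item $K^{-1}\max_k\{Kw_k\bar Y_k(z)-\yzw\}^2\to0$;
\item $K^2\sum_k w_k^4\,n_k^{-1}\sum_{i:b_i=k}Y_i(z)^4\to0$.
\end{enumerate}
\end{assumption}

Parts (iii)--(v) ensure that $\bm\Sigma_*^\infty=\lim_{K\to\infty}(\bm B_*+\bm W)$ exists; it may be singular.
For the H\'ajek estimator, part (vii) must also hold with the outcomes replaced by their weighted mean:
\begin{equation}\label{eq:H}
\yzw^4\,K^2\sum_{k=1}^K w_k^4\to0\qquad\text{for every }z.
\end{equation}
By (ii) and (iv), this is automatic if $\sqrt K\max_k|w_k|\to0$.
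That covers $w_k=1/K$, and it covers $w_k=n_k/N$ when the largest block is $o(\sqrt K)$ times the average size.

\begin{theorem}\label{thm:clt}
Let Assumption~\ref{as:main} hold. If $*=\HT$, or if $*=\haj$ and \eqref{eq:H} holds, then
\[
\sqrt K(\widehat{\bm Y}_*-\bar{\bm Y}_{\bm w})\overset{d}{\to}\mathcal N(0,\bm\Sigma_*^\infty)
\quad\text{and}\quad
\sqrt K\{\widehat\tau_*(\bm g)-\tau_{\bm w}(\bm g)\}\overset{d}{\to}\mathcal N(0,\bm g\tr\bm\Sigma_*^\infty\bm g)
\]
for every $\bm g\in\mathbb R^T$.
\end{theorem}

The proof is in Supplementary Material~\ref{app:thm}.
It does not use part (vi) of the assumption.

\subsection{The weight condition for the H\'ajek estimator}\label{subsec:weights}

\citet{koo} state the H\'ajek result without \eqref{eq:H}.
They obtain it by applying the HT result to the centered outcomes $Y_i(z)-\yzw$, but these need not satisfy (vi) and (vii).
The split-plot theorem of \citet{zhao} is not affected, since its Condition~2(i) includes the analog of $K^2\sum_k w_k^4\to0$.

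For a counterexample, take $T=3$ and $t=2$, and use the three pairs of treatments as equally often as possible.
Let $n_1=2\lceil\sqrt K\rceil$, $n_k=2$ for $k\ge2$, and $w_k=n_k/N$, so that $\sqrt Kw_1\to1$ and $Kw_2\to1$.
Set
\[
Y_i(1)=\I[b_i\ne1],\qquad Y_i(2)=Y_i(3)=0,
\]
which gives $\bar Y(1;\bm w)=1-w_1\to1$.
The limit in (ii) is $2$, while $p_z\to2/3$ and $q_{z,z'}\to1/3$ for $z\ne z'$.
Also $S_{\HT}(1,1)\to0$ and $S_{\haj}(1,1)\to1$, all other between-block and within-block covariances vanish, and the quantities in (vi) and (vii) are $O(1/K)$.
Assumption~\ref{as:main} therefore holds, with $\bm\Sigma_{\haj}^\infty(1,1)=1/2$.
Yet $\widehat Y_{\haj}(1)=1$ whenever $\R_1=\{2,3\}$.
So, with probability tending to $1/3$, the error $\sqrt K\{\widehat Y_{\haj}(1)-\bar Y(1;\bm w)\}$ equals the constant $\sqrt Kw_1$, and it cannot converge to $\mathcal N(0,1/2)$.
The contrast $\bm g=(1,-1,0)\tr$ has the same error.

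In fact no weaker condition than \eqref{eq:H} will do.

\begin{proposition}\label{prop:nec}
Under Assumption~\ref{as:main}, if $\sqrt K(\widehat{\bm Y}_{\haj}-\bar{\bm Y}_{\bm w})$ converges in distribution to a normal law, possibly singular, then \eqref{eq:H} holds.
\end{proposition}

The proof is in Supplementary Material~\ref{app:nec} and plays no part in the proof of Theorem~\ref{thm:clt}.

\section{Discussion}

The two stages of an IBD need not be analyzed separately.
The second stage is absorbed into the characteristic function of a block given its treatment subset.
The dependence created by the first stage is controlled by a single variance bound, which yields the finite-sample inequality \eqref{eq:bound}.
That bound does not involve $|\tset|$ or the proportions $r_\omega/K$.
It uses only that, given the first stage, the blocks are randomized independently, each by a rule that depends on its own subset alone.
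Lemma~\ref{lem:main} therefore applies unchanged to split-plot designs and to other within-block schemes.
We have not revisited the variance estimators of \citet{koo}.

\begin{thebibliography}{99}\small

\bibitem[Chauvet(2015)]{chauvet}
Chauvet, G. (2015). Coupling methods for multistage sampling. \emph{Ann. Statist.} 43, 2484--2506.

\bibitem[Chen and Fang(2015)]{chen}
Chen, L. H. Y. and Fang, X. (2015). On the error bound in a combinatorial central limit theorem. \emph{Bernoulli} 21, 335--359.

\bibitem[Cornfield and Tukey(1956)]{cornfield}
Cornfield, J. and Tukey, J. W. (1956). Average values of mean squares in factorials. \emph{Ann. Math. Statist.} 27, 907--949.

\bibitem[H\'ajek(1960)]{hajek}
H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5, 361--374.

\bibitem[Hoeffding(1951)]{hoeffding}
Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Ann. Math. Statist.} 22, 558--566.

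\bibitem[Koo and Pashley(2024)]{koo}
Koo, T. and Pashley, N. E. (2024). Design-based causal inference for incomplete block designs. arXiv:2405.19312. Numbering refers to the revised version containing the central limit theorem.

\bibitem[Li and Ding(2017)]{li}
Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{J. Amer. Statist. Assoc.} 112, 1759--1769.

\bibitem[Lindeberg(1922)]{lindeberg}
Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 15, 211--225.

\bibitem[Liu et~al.(2021)]{liu}
Liu, H., Ren, J., and Yang, Y. (2021). Randomization-based joint central limit theorem and efficient covariate adjustment in stratified $2^K$ factorial experiments. arXiv:2103.04050.

\bibitem[Ohlsson(1989)]{ohlsson}
Ohlsson, E. (1989). Asymptotic normality for two-stage sampling from a finite population. \emph{Probab. Theory Related Fields} 81, 341--352.

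\bibitem[Roos(2016)]{roos16}
Roos, B. (2016). New permanent approximation inequalities via identities. arXiv:1612.03702.

\bibitem[Roos(2022)]{roos22}
Roos, B. (2022). On the accuracy in a combinatorial central limit theorem: the characteristic function method. \emph{Teor. Veroyatnost. i Primenen.} 67, 150--175.

\bibitem[Ros\'en(1967)]{rosen}
Ros\'en, B. (1967). On the central limit theorem for sums of dependent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 7, 48--82.

\bibitem[von Bahr(1976)]{vonbahr}
von Bahr, B. (1976). Remainder term estimate in a combinatorial limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 35, 131--139.

\bibitem[Yates(1936)]{yates}
Yates, F. (1936). Incomplete randomized blocks. \emph{Ann. Eugenics} 7, 121--140.

\bibitem[Zhao and Ding(2022)]{zhao}
Zhao, A. and Ding, P. (2022). Reconciling design-based and model-based causal inferences for split-plot experiments. \emph{Ann. Statist.} 50, 1170--1192.

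\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\bf\Large Supplementary Material}\end{center}

Section~\ref{app:useful} recalls the second moments of sample means.
Section~\ref{app:proofs} proves the results of the main text, and Section~\ref{app:lemma} proves the one lemma needed.
The only limit theorems quoted in the proof of Theorem~\ref{thm:clt} are L\'evy's continuity theorem and Slutsky's theorem.

\section{Useful expressions}\label{app:useful}

Write $x(A)$ for the average of the numbers $x_1,\dots,x_n$ over an index set $A$, where $n\ge2$.
Let $A$ and $A'$ be either the same simple random sample of size $m$, or a uniformly chosen pair of disjoint samples of size $m$.
If $x$ and $y$ each sum to zero, then $\sum_{i\ne j}x_iy_j=-\sum_ix_iy_i$, and so
\[
\E[x(A)y(A')]=\frac{\prob(1\in A,1\in A')-\prob(1\in A,2\in A')}{m^2}\sum_i x_iy_i
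=\Big(\frac{\I[A=A']}m-\frac1n\Big)\frac{\sum_i x_iy_i}{n-1}.
\]
Taking $n=n_k$ and $m=n_k/t$ gives, for $z,z'\in\omega$,
\begin{equation}\label{eq:within}
\Cov\{\widehat Y_k(z),\widehat Y_k(z')\mid\R_k=\omega\}=\big(t\,\I[z=z']-1\big)S_k(z,z')/n_k .
\end{equation}
For complex $X$, let $\Var(X)=\E|X-\E X|^2$.
Take $y$ to be the complex conjugate of $x$ and recall that centering reduces a sum of squares.
Then for any complex $x$, centered or not,
\begin{equation}\label{eq:srs}
\Var\{x(A)\}\le\frac1{mn}\sum_{i=1}^n|x_i|^2 .
\end{equation}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:thm}

Define
\[
U_k(z)=\frac{\I[z\in\R_k]}{p_z}\big\{Kw_k\widehat Y_k(z)-c_k\yzw\big\},\qquad
D(z)=\frac1{L_z}\sum_{k=1}^K c_k\I[z\in\R_k].
\]
When $D(z)\ne0$ we have $\widehat Y_*(z)=\widehat Y_{\HT}(z)/D(z)$, which gives the usual ratio identity
\begin{equation}\label{eq:ratio}
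\sqrt K\{\widehat Y_*(z)-\yzw\}=\frac1{D(z)}\cdot\frac1{\sqrt K}\sum_{k=1}^K U_k(z).
\end{equation}
The sample mean $D(z)$ has expectation $1$ and, by \eqref{eq:srs}, variance at most $(KL_z)^{-1}\sum_kc_k^2$.
Hence $D(z)\overset{p}{\to}1$ by Assumption~\ref{as:main}(ii) and (iii).
For the sum we use the following lemma, proved in Section~\ref{app:lemma}.

\begin{lemma}\label{lem:main}
For each $K$, let $\xi_k$ be a real function of the treatment assignments in block $k$, for $k=1,\dots,K$. Suppose that
\begin{enumerate}[label=\upshape(\alph*),itemsep=0pt]
\item $\E[\xi_k]=0$ for every $k$, and $\sum_k\E[\xi_k\mid\R_k=\omega]=0$ for every $\omega\in\tset$;
\item $v=\sum_k\E[\xi_k^2]$ has a finite limit $v_\infty$;
\item $\beta=\sum_k\E[\xi_k^4]\to0$.
\end{enumerate}
Then $\E\exp(\im\sum_k\xi_k)\to\exp(-v_\infty/2)$.
\end{lemma}

Fix $\bm\theta\in\mathbb R^T$ and take $\xi_k=K^{-1/2}\sum_z\theta_z\{U_k(z)-a_k(z)\}$.

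\medskip\noindent\underline{Condition (a).}
We have $\E[U_k(z)-a_k(z)\mid\R_k=\omega]=(\I[z\in\omega]/p_z-1)\,a_k(z)$.
The first factor has mean zero when $\omega$ is distributed as $\R_k$, and the second sums to zero over $k$.

\medskip\noindent\underline{Condition (b).}
By \eqref{eq:within},
\[
\E[U_k(z)U_k(z')]=\frac{q_{z,z'}}{p_zp_{z'}}\Big\{a_k(z)a_k(z')+\big(t\,\I[z=z']-1\big)\frac{(Kw_k)^2S_k(z,z')}{n_k}\Big\}.
\]
Subtracting $a_k(z)a_k(z')$ and averaging over $k$ gives $v=\bm\theta\tr\{(1-K^{-1})\bm B_*+\bm W\}\bm\theta\to\bm\theta\tr\bm\Sigma_*^\infty\bm\theta$.

\medskip\noindent\underline{Condition (c).}
Jensen's inequality gives $\E[\widehat Y_k(z)^4\mid z\in\R_k]\le n_k^{-1}\sum_{i:b_i=k}Y_i(z)^4$.
Using $(x+y)^4\le8(x^4+y^4)$, we obtain
\[
\frac1{K^2}\sum_{k=1}^K\E[U_k(z)^4]\le\frac8{p_z^3}\Big\{K^2\sum_{k=1}^K\frac{w_k^4}{n_k}\sum_{i:b_i=k}Y_i(z)^4+\frac{\yzw^4}{K^2}\sum_{k=1}^Kc_k^4\Big\}.
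\]
The first term in braces tends to zero by Assumption~\ref{as:main}(vii).
The second is $O(1/K)$ for $*=\HT$, and is the quantity in \eqref{eq:H} for $*=\haj$.
Centering increases a fourth moment by a factor of at most $16$, so $\beta\le16T^3\sum_z\theta_z^4K^{-2}\sum_k\E[U_k(z)^4]\to0$.

\medskip
Since $\sum_ka_k(z)=0$, we have $\sum_k\xi_k=\sum_z\theta_zK^{-1/2}\sum_kU_k(z)$.
As $\bm\theta$ is arbitrary, the lemma and L\'evy's theorem show that $(K^{-1/2}\sum_kU_k(z))_{z=1}^T\overset{d}{\to}\mathcal N(0,\bm\Sigma_*^\infty)$.
The first claim follows from \eqref{eq:ratio} and Slutsky's theorem, and the second on multiplying by $\bm g\tr$. \qed

\subsection{Proof of Proposition~\ref{prop:nec}}\label{app:nec}

Take $*=\haj$ and suppose that \eqref{eq:H} fails for some $z$.
By \eqref{eq:ratio} and $D(z)\overset{p}{\to}1$, the law of $V=K^{-1/2}\sum_kU_k(z)$ converges to a normal law $G$, possibly degenerate.
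For each $K$, number the blocks so that $|w_1|$ is largest.
Then $K^2\sum_kw_k^4\le Kw_1^2\cdot K\sum_kw_k^2$.
By Assumption~\ref{as:main}(ii)--(iv), we can therefore pass to a subsequence along which $-\sqrt Kw_1\yzw/p_z$ has a finite limit $\Delta\ne0$.

Let $u_1,\dots,u_K$ be independent, with $u_k$ distributed as $K^{-1/2}U_k(z)$ given $z\in\R_k$.
Independently of these, let $A$ be a simple random sample of size $L_z$ from $\{2,\dots,K\}$, which exists for large $K$, and let $J$ be a uniform element of $A$.
Then
\[
V_0=\sum_{k\in A}u_k\qquad\text{and}\qquad V_1=V_0-u_J+u_1
\]
are distributed as $V$ given $z\notin\R_1$ and given $z\in\R_1$, respectively.
Assumption~\ref{as:main}(vii) gives $\E[\{\sqrt Kw_1\widehat Y_1(z)\}^4\mid z\in\R_1]\to0$, so $u_1\overset{p}{\to}\Delta$.
By \eqref{eq:within} and Assumption~\ref{as:main}(iii)--(v), $\sum_k\E[u_k^2]$ is bounded, so $\E[u_J^2]=O(1/K)$.
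Thus $V_1-V_0\overset{p}{\to}\Delta$.

The law of $V_0$ is at most $(1-p_z)^{-1}$ times that of $V$.
These laws are thus tight, and converge to some $\nu$ along a further subsequence.
With $p=\lim p_z\in(0,1)$, it follows that $G=(1-p)\nu+p\nu_\Delta$, where $\nu_\Delta$ is $\nu$ shifted by $\Delta$.
In particular $\nu\le G/(1-p)$, so for every complex $\zeta$ both integrals in
\[
\int e^{\zeta x}\,G(dx)=(1-p+pe^{\zeta\Delta})\int e^{\zeta x}\,\nu(dx)
\]
converge absolutely.
The left side is the exponential of a polynomial in $\zeta$ and never vanishes.
The right side vanishes when $e^{\zeta\Delta}=-(1-p)/p$, a contradiction. \qed

\section{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

List the treatment subsets as $\omega_1,\dots,\omega_K$, with each $\omega$ repeated $r_\omega$ times, and put
\[
f(k,j)=\E[e^{\im\xi_k}\mid\R_k=\omega_j],\qquad |f(k,j)|\le1 .
\]
Averaging such a conditional expectation over $j$ gives the unconditional one.
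A set in place of an argument will denote an average over that set, and a dot an average over $\{1,\dots,K\}$.
Let $\mu=f(\cdot,\cdot)=K^{-1}\sum_k\E[e^{\im\xi_k}]$.
By Taylor's formula and the Cauchy-Schwarz inequality,
\[
|K(\mu-1)+v/2|\le\frac16\sum_{k=1}^K\E|\xi_k|^3\le\frac{\sqrt{v\beta}}6\to0 .
\]
Hence $\mu^K\to\exp(-v_\infty/2)$, and it remains to compare $\E\exp(\im\sum_k\xi_k)$ with $\mu^K$.

\medskip\noindent\underline{Telescoping.}
Let $(k_1,\dots,k_K)$ and $(j_1,\dots,j_K)$ be independent uniform orderings of $\{1,\dots,K\}$.
Giving subset $\omega_{j_m}$ to block $k_m$, for every $m$, carries out the first stage.
Put
\[
P_m=\prod_{s>m}f(k_s,j_s),\qquad A_m=\{k_1,\dots,k_m\},\qquad C_m=\{j_1,\dots,j_m\},
\]
with $P_K=1$.
The second stage is independent across blocks, so $\E\exp(\im\sum_k\xi_k)=\E[P_0]$.
The pairs $(k_s,j_s)$ with $s>m$ determine $P_m$, $A_m$, and $C_m$, and given them $(k_m,j_m)$ is uniform on $A_m\times C_m$.
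Thus $\E[P_{m-1}]=\E[P_mf(A_m,C_m)]$.
Since $|\mu|\le1$ and $|P_m|\le1$,
\begin{equation}\label{eq:tele}
|\E[P_0]-\mu^K|=\Big|\sum_{m=1}^K\mu^{m-1}\E[P_{m-1}-\mu P_m]\Big|\le\sum_{m=1}^K\E|f(A_m,C_m)-\mu| .
\end{equation}

\noindent\underline{The average of a random submatrix.}
The sets $A_m$ and $C_m$ are independent simple random samples of size $m$, so $f(A_m,C_m)$ has mean $\mu$.
Let $h=f-1$.
Conditioning on $C_m$ and applying \eqref{eq:srs} repeatedly,
\begin{align*}
\Var\{f(A_m,C_m)\}&=\Var\{h(\cdot,C_m)\}+\E\big[\Var\{h(A_m,C_m)\mid C_m\}\big]\\
&\le\frac1{mK}\sum_j|h(\cdot,j)|^2+\frac1{mK}\sum_k\E|h(k,C_m)|^2\\
&\le\frac1{mK}\sum_j|h(\cdot,j)|^2+\frac1{mK}\sum_k|h(k,\cdot)|^2+\frac1{m^2K^2}\sum_{k,j}|h(k,j)|^2 .
\end{align*}
By (a), the averages $h(\cdot,j)$ and $h(k,\cdot)$ do not change if $e^{\im\xi_k}-1$ is replaced by $e^{\im\xi_k}-1-\im\xi_k$, whose squared modulus is at most $\xi_k^4/4$.
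By Jensen's inequality, each of the first two sums in the last line is therefore at most $\beta/4$.
Likewise $|e^{\im\xi_k}-1|^2\le\xi_k^2$ shows that the third sum is at most $Kv$.
Hence
\[
\Var\{f(A_m,C_m)\}\le\frac{\beta}{2mK}+\frac{v}{m^2K}.
\]
Take square roots and substitute into \eqref{eq:tele}.
Since $\sum_{m\le K}m^{-1/2}\le2\sqrt K$ and $\sum_{m\le K}m^{-1}\le1+\log K$,
\begin{equation}\label{eq:bound}
\Big|\E\exp\Big(\im\sum_{k=1}^K\xi_k\Big)-\mu^K\Big|\le\sqrt{2\beta}+(1+\log K)\sqrt{v/K},
\end{equation}
which tends to zero by (b) and (c). \qed

\end{document}
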